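# Wiretapping Quantum Data: What an Unnoticed Eavesdropper Can Learn from a Stream of Pure States

Claude

*Autonomous unpublished manuscript*

**Motivation.** A remote sensor or simulator may accept no queries and simply send out copies of a quantum state. Anand, Caro, Karchmer, and Mutreja [1], building on the covert learning model of [2], showed how to acquire quantum data privately and verifiably from a public oracle. Their learner hides the data through its choice of queries, and privacy holds against restricted eavesdroppers. When the source emits bare copies, there are no queries to choose. The only protection left is that eavesdropping disturbs the data.

If many copies travel together, this protection fails, because any property that they determine reliably can be measured gently [3]. The learner can, however, insist on receiving each copy before the next one is released. Gentle measurements of separate copies have been studied [4], but an eavesdropper can do more: it can couple every passing copy to the same quantum memory. This leads to the following question:

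*What can an eavesdropper with unlimited quantum memory learn from a stream of quantum data without being noticed?*

We answer it for finite families of pure states sent over a noiseless channel. Up to polynomial overhead, including in the logarithm of the family's size, the eavesdropper is characterized by a vector-valued version of quantum statistical queries. For quadratic functions on $n$ bits we obtain tight bounds. Identifying the function with disturbance $\delta$ takes $\Theta(n^2/\delta)$ quantum examples, but $\Theta(2^n/\delta)$ phase states. Finally, for suitable random targets, we show that bare phase states can be acquired verifiably, and covertly on accepted runs, with inverse-polynomial error.

**Taps and Vector-Valued Statistical Queries.** A source emits $R$ copies of an unknown pure state $\psi\in\mathcal S\subset\mathcal H$. A *tap* has a memory $E$ of any finite dimension, initially in a fixed state $\varphi_0$. In round $r$ it applies a unitary $V_r$ to the current copy and $E$, and forwards the copy's register. At the end it makes a projective measurement $\{\Pi_y\}$ on $E$. By purification, this covers all adaptive strategies, including keeping a copy and forwarding a fake.

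For a map $X$ from $\mathcal H\otimes E$ to $\mathcal H\otimes E'$, write $X^\psi=(\langle\psi|\otimes I)X(|\psi\rangle\otimes I)$. Put $\varphi_r^\psi=V_r^\psi\varphi_{r-1}^\psi$. The component of the final state in which all copies arrive intact is $\psi^{\otimes R}\otimes\varphi_R^\psi$.

Throughout, $0<\delta\le1/20$. For a function $F$ on $\mathcal S$, let $\mathrm{Tap}_\delta(F)$ be the least $R$ for which some tap satisfies the following for all $\psi\in\mathcal S$:

1. **$\delta$-Invisibility:** The disturbance $1-\|\varphi_R^\psi\|^2$ is at most $\delta$.
2. **Correctness:** The tap outputs $F(\psi)$ with probability at least $0.9$.

Any test that always accepts honest data rejects such a tap with probability at most $\delta$, even if the tester knows $\psi$. The two conditions together imply

$$\|\Pi_{F(\psi)}\varphi_R^\psi\|\ge\sqrt{0.9-\delta}>0.92.\tag{1}$$

A quantum statistical query (QSQ) [5] estimates the number $\langle\psi|M|\psi\rangle$ for a bounded observable $M$. We define a *probe* to be a contraction $A:\mathcal H\to\mathcal H\otimes E$, for any $E$. Its value is the vector $A^\psi\in E$, so QSQs correspond to $\dim E=1$. For a distribution $\mu$ on $\mathcal S$ and a Boolean $F$, set

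$$\kappa(\mu)=\sup_A\ \mathbb E_{\psi\sim\mu}\|A^\psi-\mathbb EA^\psi\|^2,\qquad D(F)=\max_{\mu:\ \mu(F=1)=1/2}\frac1{\kappa(\mu)}.$$

**Theorem 1:** *For every finite set $\mathcal S$ of pure states and every nonconstant $F:\mathcal S\to\{0,1\}$,*

$$\tfrac15\sqrt{D(F)}\ \le\ \mathrm{Tap}_\delta(F)\ \le\ \mathrm{poly}(D(F),\log|\mathcal S|)/\delta.$$

The parameter $D$ is modeled on statistical dimension [6] and on the variance method for QSQ lower bounds [7]. The theorem resembles the equivalence between locally private learning and statistical query learning [8]. Here scalar queries do not suffice: Theorem 3 will show that taps can be exponentially stronger. The bounds count copies and make no claim about running time.

Our attacks use weak coupling, as in protective measurement [9], density matrix exponentiation [10, 11], and the attack on quantum money in [12]. A *pulse* is the unitary $e^{-iH^\psi}$ on $E$, where $H$ is a Hermitian operator on $\mathcal H\otimes E$ with $\|H\|\le1$.

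**Lemma 1:** *An adaptive procedure with $T\ge1$ pulses can be run by a $\delta$-invisible tap on at most $3T^2/\delta$ copies, losing at most $\delta$ in success probability.*

*Proof.* Defer all measurements, controlling each $H$ on the record. Let $L=\lceil2T/\delta\rceil$, and replace each pulse by $L$ rounds of $e^{-iH/L}$. Both $(e^{-iH/L})^\psi$ and $e^{-iH^\psi/L}$ are contractions within $1/(2L^2)$ of $I-iH^\psi/L$. Hence $\varphi_{TL}^\psi$ is within $T/L\le\delta/2$ of the procedure's final unit vector. Both claims follow. ∎

For a random vector $a$, write $\|a\|_2=(\mathbb E\|a\|^2)^{1/2}$.

*Proof of Theorem 1.* For the lower bound, fix any $\mu$ and any tap. Define $\bar\varphi_0=\varphi_0$ and $\bar\varphi_r=(\mathbb EV_r^\psi)\bar\varphi_{r-1}$. These vectors have norm at most one and do not depend on $\psi$. The map $A=V_r(\,\cdot\otimes\bar\varphi_{r-1})$ is a probe, and

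$$\varphi_r^\psi-\bar\varphi_r=V_r^\psi(\varphi^\psi_{r-1}-\bar\varphi_{r-1})+(A^\psi-\mathbb EA^\psi).$$

Therefore

$$\|\varphi_R^\psi-\bar\varphi_R\|_2\le R\sqrt{\kappa(\mu)}.\tag{2}$$

If $\mu(F=1)=1/2$, then $\|\Pi_{F(\psi)}\bar\varphi_R\|_2\le1/\sqrt2$. With (1), this gives $R\sqrt{\kappa(\mu)}\ge1/5$.

For the upper bound, we first encode the value $v=A^\psi$ of a probe in a state. Add two basis vectors $|\bot\rangle,|\top\rangle$ to $E$, and take $H=A\langle\bot|+|\bot\rangle A^\dagger$. One pulse maps $(|\top\rangle+|\bot\rangle)/\sqrt2$ to $w_\psi=(|\top\rangle+u_\psi)/\sqrt2$, where

$$u_\psi=\cos\|v\|\,|\bot\rangle-i\sigma(v),\qquad\sigma(v)=\frac{\sin\|v\|}{\|v\|}\,v.$$

The map $\sigma$ is the real gradient of $-\cos\|v\|$. On the unit ball, the Hessian of this function has eigenvalues $\cos\|v\|$ and $\sin\|v\|/\|v\|$, both above $1/2$. Thus $\|\sigma(v)-\sigma(v')\|\ge\|v-v'\|/2$, and

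$$|\langle w_\psi|w_{\psi'}\rangle|^2\le1-\tfrac14\|u_\psi-u_{\psi'}\|^2\le1-\tfrac1{16}\|A^\psi-A^{\psi'}\|^2.$$

Write $D=D(F)$. Maintain candidate sets $\mathcal S_0,\mathcal S_1$, initially $F^{-1}(0)$ and $F^{-1}(1)$. While both are nonempty, let $\mu$ be the average of their uniform distributions, and choose a probe with variance at least $1/(2D)$. Estimate $|\langle w_\psi|w_{\psi'}\rangle|^2$ for every candidate $\psi'$ to accuracy $\epsilon=1/(128D)$. Discard the candidates whose estimate is below $1-\epsilon$.

If the estimates are accurate, $\psi$ survives, and every survivor satisfies $\|A^\psi-A^{\psi'}\|^2\le32\epsilon=1/(4D)$. Consequently,

$$\frac1{2D}\le\mathbb E_{\psi'\sim\mu}\|A^{\psi'}-A^\psi\|^2\le\frac1{4D}+4\mu(\text{discarded}).$$

The fractions discarded from the two sets therefore sum to at least $1/(8D)$, so $|\mathcal S_0||\mathcal S_1|$ is multiplied by at most $e^{-1/(8D)}$. Within $J=\lceil16D\ln|\mathcal S|\rceil$ stages one set is empty, and the other gives $F(\psi)$.

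Classical shadows estimate fidelities with $M$ known pure states to accuracy $\epsilon$, with failure probability $\eta$, from $\mathcal O(\epsilon^{-2}\log(M/\eta))$ copies [13]. So $\mathcal O(JD^2\log(J|\mathcal S|))$ pulses give success probability $0.99$, and Lemma 1 applies. ∎

**Tapping Quadratic Phase States and Quantum Examples.** Let $N=2^n$. The two encodings of a Boolean function considered in [1] are

$$\psi_f^{\mathrm{Ph}}=N^{-1/2}\sum_x(-1)^{f(x)}|x\rangle,\qquad\psi_f^{\mathrm{Ex}}=N^{-1/2}\sum_x|x,f(x)\rangle.$$

Let $\mathcal P_d$ be the space of polynomials over $\mathbb F_2$ of degree at most $d$ with $f(0)=0$. For phase states, we also let the source release a *packet* of $k$ copies per round, on which the tap acts jointly.

**Theorem 2:** *Let $1\le k\le n-3$, and let the source emit packets $(\psi_f^{\mathrm{Ph}})^{\otimes k}$ with $f\in\mathcal P_2$. Then...*

- *...identifying $f$ by a $\delta$-invisible tap takes $\Theta(2^{n-k}/\delta)$ packets, and*
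- *...for uniform $f$, every $\delta$-invisible tap on $R$ packets has $\|\varphi_R^f-\mathbb E\varphi_R^f\|_2^2\le2^{k+5-n}R\delta$.*

**Theorem 3:** *Fix $d\ge2$, and let the source emit single examples $\psi_f^{\mathrm{Ex}}$ with $f\in\mathcal P_d$. For large $n$, identifying $f$ by a $\delta$-invisible tap takes $\Theta(n^{2d-2}/\delta)$ examples.*

An ordinary learner needs $\Theta(n^{d-1})$ copies in either encoding [14]. At $d=2$, the encodings are thus equally useful to the learner and exponentially different for the eavesdropper. Learning quadratic functions from their examples also requires exponentially many QSQs of inverse-polynomial tolerance [7], so Theorem 3 separates taps from QSQs.

Theorem 2 describes an all-or-nothing transition. Well below $2^{n-k}/\delta$ packets, the tap's memory is nearly independent of $f$, apart from a branch of weight at most $\delta$. Packets of $n-\omega(\log n)$ copies can therefore be sent polynomially many times, although about $n$ copies held together determine a stabilizer state [15]. The second bullet also shows that extracting even one high-fidelity clone in transit takes $\Omega(2^{n-k}/\delta)$ packets. With joint access, cloning stabilizer states takes $\Theta(n)$ copies [16].

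Both lower bounds track how quickly Fourier weight can move in the tap's memory, in the spirit of the adversary and compressed oracle methods [17, 18]. Let $f$ be uniform in a linear space $\mathcal C$ of Boolean functions. Let $S,Y$ range over linear functionals on $\mathcal C$, and put $\chi_S(f)=(-1)^{S(f)}$. By grouping orthogonal terms with the same character, each source above can be written as

$$\psi_f=\sum_Y\sqrt{p(Y)}\,\chi_Y(f)\,|Y\rangle,\tag{3}$$

where the distribution $p$ and the orthonormal vectors $|Y\rangle$ do not depend on $f$. For a tap and a real function $\gamma$, define

$$\hat\varphi_r(S)=\mathbb E_f\,\chi_S(f)\varphi_r^f,\qquad\pi_r(\gamma)=\sum_S\gamma(S)\|\hat\varphi_r(S)\|^2,\qquad\delta_r=\|\varphi_{r-1}\|_2^2-\|\varphi_r\|_2^2.$$

For a $\delta$-invisible tap, $\sum_r\delta_r\le\delta$, and so $\sum_r\sqrt{\delta_r}\le\sqrt{R\delta}$.

**Lemma 2:** *For a source of the form (3) and $\gamma\ge0$, let $g(S)$ and $h(S)$ be the mean and variance of $\gamma(S+Y)$ for $Y\sim p$. Every tap satisfies*

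$$\pi_r(g)\le\pi_{r-1}(g)+2\sqrt{\delta_r\,\pi_r(h)}.$$

*Proof.* We work with vector-valued functions of $f$, with inner products averaged over $f$. Let $M_\gamma$ multiply the Fourier coefficient at $S$ by $\gamma(S)$, and let $(Ja)^f=\psi_f\otimes a^f$. Expanding with (3) gives

$$\langle J\varphi_r,M_\gamma J\varphi_r\rangle=\pi_r(g),\qquad\|M_\gamma J\varphi_r-JM_g\varphi_r\|_2^2=\pi_r(h).$$

Write $V_rJ\varphi_{r-1}=J\varphi_r+e$. For each $f$, the vector $e^f$ is orthogonal to $\psi_f\otimes E$. Hence $\|e\|_2^2=\delta_r$ and $\langle JM_g\varphi_r,e\rangle=0$. Since $V_r$ does not depend on $f$, it commutes with $M_\gamma$. Thus

$$\pi_{r-1}(g)=\pi_r(g)+2\,\mathrm{Re}\langle M_\gamma J\varphi_r-JM_g\varphi_r,\,e\rangle+\langle e,M_\gamma e\rangle.$$

The last term is nonnegative, and Cauchy–Schwarz bounds the middle term. ∎

We also need a standard counting bound (cf. [19]). If $\|a\|_2\le1$ and $a$ has Fourier support in $\Lambda$, then

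$$\|\Pi_fa^f\|_2^2\le|\Lambda|\sum_S\mathbb E_f\|\Pi_f\hat a(S)\|^2\le|\Lambda|/|\mathcal C|.\tag{4}$$

*Proof of Theorem 2, lower bound.* Identify functionals on $\mathcal P_2$ with symmetric matrices: for $f=\sum_{i\le j}f_{ij}x_ix_j$, let $S(f)=\sum_{i\le j}f_{ij}S_{ij}$. Evaluation at $x$ is then $xx^{\mathsf T}$, and $p$ is the law of $Y=\sum_{i=1}^kx_ix_i^{\mathsf T}$ for independent uniform vectors $x_i$. A similar matrix indexing is used for dimension counting in [16].

We claim that for every $S\ne0$,

$$\Pr[\operatorname{rank}(S+Y)\le k]\le\eta:=2^{k+2-n}\le\tfrac12.\tag{5}$$

If $M$ is symmetric and $x$ lies outside its column space, some $z\in\ker M$ has $x\cdot z=1$. Then $(M+xx^{\mathsf T})z=x$, so adding $xx^{\mathsf T}$ enlarges the column space by exactly one dimension.

Now add the terms of $Y$ to $S$ in order. If the final rank is at most $k$, some $x_i$ lies in the column space of the preceding partial sum. Take the last such step, and suppose that $j$ steps follow it. That step lowers the rank by at most one, so the preceding rank was at most $k+1-j$. For each $j$, this event has probability at most $2^{k+1-j-n}$. Summing over $j$ proves (5).

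Apply Lemma 2 to $\gamma(S)=\mathbf 1[\operatorname{rank}S>k]$. We have $g(0)=0$ and $g(S)\ge1-\eta$ for $S\neq0$, so $h=g(1-g)\le\eta g$. The numbers $z_r=\sqrt{\pi_r(g)}$ satisfy

$$z_0=0,\qquad z_r^2\le z_{r-1}^2+2\sqrt{\eta\delta_r}\,z_r.$$

This implies $z_r\le z_{r-1}+2\sqrt{\eta\delta_r}$, and so $z_R\le2\sqrt{\eta R\delta}$. Therefore

$$\|\varphi_R-\mathbb E\varphi_R\|_2^2=\sum_{S\ne0}\|\hat\varphi_R(S)\|^2\le2z_R^2\le8\eta R\delta,$$

which is the second bullet. If the tap identifies $f$, then (1) and (4) with $\Lambda=\{0\}$ give $0.92\le|\mathcal P_2|^{-1/2}+\sqrt{8\eta R\delta}$. Hence $R=\Omega(2^{n-k}/\delta)$. ∎

The matching attack raises the rank stored in memory one step at a time. The steps become geometrically cheaper, so learning all of $f$ costs only a constant factor more than the first step.

*Proof of Theorem 2, upper bound.* We use two facts about symmetric matrices over $\mathbb F_2$. An invertible one with a nonzero diagonal entry equals $LL^{\mathsf T}$ for an invertible $L$ [20]. The fraction that are invertible is $\prod_{i\le n,\ i\text{ odd}}(1-2^{-i})>0.41$ [21].

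By ignoring one copy per packet, we may assume that $k=1$ or $k$ is even. Let

$$O_j=\{XX^{\mathsf T}:X\in\mathbb F_2^{n\times j},\ \operatorname{rank}X=j\},\qquad\omega_j^f=|O_j|^{-1/2}\sum_{S\in O_j}\chi_S(f)|S\rangle.$$

The sets $O_j$ are distinct orbits of $\mathrm{GL}_n(\mathbb F_2)$ acting by congruence. The memory starts in $\omega_0^f=|0\rangle$. Let $P_j$ be the law of $S+Y$, where $S$ is uniform in $O_j$ and $Y\sim p$. Both $p$ and $P_j$ are invariant under the group. Writing $\psi_f$ for the packet, we have

$$\psi_f\otimes\omega_j^f=\sum_W\sqrt{P_j(W)}\,\chi_W(f)|W;j\rangle,\qquad|W;j\rangle=\sum_{S\in O_j}\sqrt{\frac{p(W+S)}{P_j(W)|O_j|}}\,|W+S\rangle|S\rangle.$$

The vectors $|W;j\rangle$, defined when $P_j(W)>0$, are orthonormal and independent of $f$.

For $i\ne j$, let $H=\sum_W(|W;i\rangle\langle W;j|+|W;j\rangle\langle W;i|)$, summed over the $W$ for which both vectors are defined. Then $\|H\|\le1$, and

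$$H^{\psi_f}\omega_j^f=|O_i|^{-1/2}\sum_{S\in O_i}\chi_S(f)|S\rangle\sum_Wp(W+S)\sqrt{P_j(W)/P_i(W)}.$$

The inner sum is invariant under the group. It is therefore constant on $O_i$ and equals its average,

$$\beta_{ij}=\sum_W\sqrt{P_i(W)P_j(W)}.$$

So $H^{\psi_f}\omega_j^f=\beta_{ij}\omega_i^f$, and symmetrically $H^{\psi_f}\omega_i^f=\beta_{ij}\omega_j^f$. After rescaling $H$, a sequence of $\lceil\pi/(2\beta_{ij})\rceil$ pulses turns $\omega_j^f$ exactly into $\omega_i^f$, up to phase. Invariance also gives $\beta_{ij}\ge\sqrt{P_i(O_\ell)P_j(O_\ell)}$ for every $\ell$.

Let $0\le j\le n-k$ and $\ell=j+k$. Appending random columns to an independent set, up to a total of at most $n$, preserves independence with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Thus $P_j(O_\ell)>1/4$.

Starting instead from $O_{j+1}$, the first $k-1$ terms of $Y$ lead to some $XX^{\mathsf T}\in O_\ell$ with probability above $1/4$. Suppose the last vector is $Xc$, where $c$ has even weight and is not the all-ones vector. There are at least $2^{\ell-2}$ such $c$. The matrix $I+cc^{\mathsf T}$ squares to $I$ and has a nonzero diagonal entry, so the final sum $X(I+cc^{\mathsf T})X^{\mathsf T}$ lies in $O_\ell$. Hence

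$$P_{j+1}(O_\ell)\ge2^{\ell-n-4},\qquad\beta_{j+1,j}\ge\tfrac18\,2^{(j+k-n)/2}.$$

All these steps together cost $\mathcal O(2^{(n-k)/2})$ pulses. If $k=1$, they reach $\omega_n^f$.

If $k$ is even, we stop at $\omega_{n-k}^f$ and move directly to $\omega_n^f$. Let $\alpha\ge0.41-2^{-n}>1/3$ be the density of $O_n$ among symmetric matrices. Split $Y$ into two i.i.d. halves $Y_1+Y_2$. For a uniform symmetric matrix $U$,

$$\alpha P_n(O_n)=\mathbb E_U\Big[\Pr_{Y_1}[U+Y_1\in O_n]^2\Big]\ge\alpha^2.$$

Since $P_{n-k}(O_n)>1/4$, we get $\beta_{n,n-k}\ge1/\sqrt{12}$, and this move costs $\mathcal O(1)$ pulses.

Measuring $\omega_n^f$ in the Fourier basis returns $f$ with probability $\alpha$. Twenty repetitions give a list that contains $f$ with probability above $0.999$. To check a candidate $f'$, use $H=|\psi_{f'}^{\mathrm{Ph}}\rangle\langle\psi_{f'}^{\mathrm{Ph}}|\otimes\sigma_x$ on one copy and one memory qubit. The pulse rotates the qubit by the angle $|\langle\psi^{\mathrm{Ph}}_{f'}|\psi^{\mathrm{Ph}}_f\rangle|^2$. This is $1$ if $f'=f$, and at most $1/4$ otherwise, because a nonconstant quadratic has bias at most $1/2$. So $\mathcal O(1)$ further pulses identify $f$ with overall probability $0.99$. Lemma 1 completes the proof. ∎

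*Proof of Theorem 3.* We have

$$\psi_f^{\mathrm{Ex}}=\tfrac1{\sqrt2}\big(|+\rangle^{\otimes(n+1)}+\psi_f^{\mathrm{Ph}}\otimes|-\rangle\big).$$

Four pulses with $H=\frac\pi4\mathrm{SWAP}$ implement $I-2|\psi_f^{\mathrm{Ex}}\rangle\langle\psi_f^{\mathrm{Ex}}|$, as in [10, 11]. This maps the known state $|+\rangle^{\otimes(n+1)}$ to $-\psi_f^{\mathrm{Ph}}\otimes|-\rangle$. A joint measurement on $\mathcal O(n^{d-1})$ phase states identifies every $f\in\mathcal P_d$ with probability $0.99$ [14, Theorem 4]. Lemma 1 gives the upper bound.

For the lower bound, (3) holds with $Y$ equal to zero or to evaluation at a uniform point, each with probability $1/2$. Let $\gamma(S)$ be the least number of evaluation functionals that sum to $S$. Adding $Y$ changes $\gamma$ by at most one, so $h\le1$, $\gamma\le g+1$, and $g(0)\le1$. Lemma 2 yields

$$\pi_R(\gamma)\le2+2\sqrt{R\delta}.$$

Let $t=\lfloor(\dim\mathcal P_d-4)/(n+1)\rfloor=\Theta(n^{d-1})$. At most $(N+1)^t\le|\mathcal P_d|/16$ functionals have $\gamma\le t$. Split $\varphi_R$ into its Fourier parts with $\gamma\le t$ and $\gamma>t$. By (1), (4), and Markov's inequality,

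$$0.92\le\tfrac14+\sqrt{\pi_R(\gamma)/(t+1)}.$$

Hence $\sqrt{R\delta}\ge(t+1)/5-1$, as required. ∎

**Covert and Verifiable Bare Copies, Forrelation, and Simon's.** Invisibility is defined relative to a tester who knows the state. For phase states, private classical queries let the learner approximate such a tester. This turns a bound on $\kappa$ into a protocol, with no invisibility assumption on the tap. Let $\rho_{\mathrm{acc}}^f$ be the subnormalized joint state of the learner's output and the tap's memory when the learner accepts.

**Theorem 4:** *For $m\ge1$ and $0<\epsilon<1$, we give a $\mathrm{poly}(n,m,1/\epsilon)$-time learner that receives $R=\lceil8m/\epsilon^2\rceil$ public copies of $\psi_f=\psi_f^{\mathrm{Ph}}$ one at a time, makes $\mathcal O(m/\epsilon^4)$ private classical queries, and satisfies:*

1. **Completeness:** *Without a tap, it always accepts and outputs $\psi_f^{\otimes m}$.*
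2. **Soundness:** *For every $f$ and every tap, the probability that it accepts and its output fails the projection onto $\psi_f^{\otimes m}$ is at most $\epsilon$.*
3. **Covertness:** *For every distribution $\mu$ on phase states and every tap, there is a subnormalized state $\tau$, independent of $f$, with*

$$\mathbb E_\mu\big\|\rho_{\mathrm{acc}}^f-|\psi_f\rangle\langle\psi_f|^{\otimes m}\otimes\tau\big\|_1\le\epsilon+2R\sqrt{\kappa(\mu)}.$$

Compared with [1], the learner needs no control over the source, and the eavesdropper may keep coherence across all rounds. In exchange, the errors are inverse-polynomial and the target must come from a distribution with small $\kappa$. Covertness concerns accepted runs only, since an eavesdropper willing to be caught can always keep a copy.

The test is a variant of shadow overlap certification [22], symmetrized to have the homogeneous form studied in [23].

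*Proof.* Let $b$ be the smaller of $N$ and the least power of two that is at least $8/\epsilon^2$. The learner secretly chooses $m$ random positions to keep. On each other copy, it chooses a uniformly random subspace of $\mathbb F_2^n$ of size $b$ and measures which coset contains $x$. It queries $f$ on that coset and tests for the normalized restriction of $\psi_f$ to it. It accepts if all tests pass. Completeness is immediate.

Two distinct points share a coset with probability $(b-1)/(N-1)$. Comparing matrix entries shows that the test's acceptance operator is

$$\lambda I+(1-\lambda)|\psi_f\rangle\langle\psi_f|,\qquad\lambda=\frac{N-b}{b(N-1)}\le\frac{\epsilon^2}8.$$

Tests on received copies commute with later rounds, so we may apply them to the final joint state $\Psi$. Let $B$ contain the kept positions, and each other position independently with probability $\lambda$. Then $\rho^f_{\mathrm{acc}}$ is obtained by projecting the positions outside $B$ onto $\psi_f$, tracing out the tested positions, and averaging.

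Decompose $\Psi=\sum_Z\Psi_Z$ orthogonally, where $Z$ is the set of positions lying in $\psi_f^\perp$. The projection leaves

$$\psi_f^{\otimes R}\otimes\varphi_R^f+\xi_B,\qquad\xi_B=\sum_{\emptyset\ne Z\subseteq B}\Psi_Z.$$

Each position belongs to $B$ with probability at most $m/R+\lambda\le\epsilon^2/4$, so $\mathbb E\|\xi_B\|^2\le\epsilon^2/4$. Vectors of norm at most one satisfy $\|aa^\dagger-a'a'^\dagger\|_1\le2\|a-a'\|$. Hence, for every $f$,

$$\big\|\rho_{\mathrm{acc}}^f-|\psi_f\rangle\langle\psi_f|^{\otimes m}\otimes|\varphi_R^f\rangle\langle\varphi_R^f|\big\|_1\le\epsilon.$$

This gives soundness. Covertness follows from (2), with $\tau=|\bar\varphi_R\rangle\langle\bar\varphi_R|$. ∎

With quantum queries, [1] solves Forrelation and Simon's problem by the same method. With bare copies, the two problems behave differently. In the *random Boolean Simon problem*, $f$ is with equal probability either a uniform Boolean function, or uniform subject to $f(x)=f(x+s)$ for a uniform $s\ne0$. The task is to decide which case holds and to find $s$ if it exists.

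**Corollary 1:** *Over a stream of bare phase states...*

- *...the random Boolean Simon problem has $\kappa\le6/N$, and can be solved efficiently, verifiably, and covertly in the sense of Theorem 4, with any inverse-polynomial error, while*
- *...Forrelation is decided by a $\delta$-invisible tap on $\mathcal O(1/\delta)$ copies of $\psi_{f_1}^{\mathrm{Ph}}\otimes\psi_{f_2}^{\mathrm{Ph}}$.*

*Proof.* For a probe $A$, put $A_{xy}=(\langle x|\otimes I)A|y\rangle$ and $a_s=N^{-1}\sum_xA_{x,x+s}$. Then $\sum_{x,y}\|A_{xy}\|^2\le N$, and so $\sum_s\|a_s\|^2\le1$. For uniform $f$, the value

$$A^{\psi_f}=N^{-1}\sum_{x,y}(-1)^{f(x)+f(y)}A_{xy}$$

has mean $a_0$ and variance $N^{-2}\sum_{x<y}\|A_{xy}+A_{yx}\|^2\le2/N$.

Given a period $s$, the state is a uniform phase state in the $N/2$ vectors $(|x\rangle+|x+s\rangle)/\sqrt2$. The same calculation gives mean $a_0+a_s$ and variance at most $4/N$. In both cases, averaging over $s$ where it is present,

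$$\mathbb E\|A^{\psi_f}-a_0\|^2\le\frac4N+\frac1{N-1}\le\frac6N.$$

By Hoeffding's inequality and a union bound, with overwhelming probability every nonzero $t$ other than the planted period has $\mathbb E_x(-1)^{f(x)+f(x+t)}\le1/2$. A Fourier sample is then orthogonal to such a $t$ with probability at most $3/4$, and is always orthogonal to the period. Thus $m=\mathcal O(n)$ copies and Gaussian elimination solve the problem, and Theorem 4 applies.

For Forrelation, let $\mathsf W$ be the $n$-qubit Hadamard transform and $\Phi=\langle\psi^{\mathrm{Ph}}_{f_1}|\mathsf W|\psi^{\mathrm{Ph}}_{f_2}\rangle$. The Hermitian unitary $M=(\mathsf W\otimes\mathsf W)\,\mathrm{SWAP}$ has expectation $\Phi^2$. So $\mathcal O(1)$ pulses with $H=M\otimes\sigma_x$ distinguish $|\Phi|\le1/100$ from $\Phi\ge3/5$, and Lemma 1 applies. ∎

**Outlook.** How well a stream of quantum data protects itself depends on the encoding and on the number of copies in flight, even when these choices hardly affect the learner. Several questions remain. The polynomial gap in Theorem 1 could be narrowed. For phase states of degree three or more, we do not know the largest safe packet size, since our proof relies on matrix rank. For mixed states and noisy channels, an eavesdropper may hide in disturbance that the learner already expects, and a different characterization may be needed.
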